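\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lmu}{\underline{\mu}}

\title{Minimax-Optimal Distributional Reinforcement Learning\\ in Wasserstein Distances of Every Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax sample complexity of estimating return distributions from a generative model in Wasserstein-$p$ distance, for every $p\in[1,\infty)$, up to constants depending only on $p$. With state space $\X$, effective horizon $H=(1-\gamma)^{-1}$, accuracy $\eps\le H/128$ and failure probability $\delta$, the necessary and sufficient number of samples per state is of order
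\[
\Big(\frac H\eps\Big)^{2p}\Big(\frac{H}{\log(H/\eps)}+H^{\max(3-2p,\,0)}\Big)\log\frac{|\X|}{\delta}.
\]
Matching bounds were previously known only for $p=1$, and only up to logarithmic factors. The rate is attained by the direct categorical fixed-point algorithm with $O(\sqrt p\,H^{3/2}/\eps)$ categories. The main new tool is an inequality showing that a frequently revisited state cannot have wide gaps in its return distribution.
\end{abstract}

\section{Introduction}

Distributional reinforcement learning (RL) asks for the law of the random return from each state \citep{bellemare2017,bdr2023}. \citet{rowland2024} proved that their direct categorical fixed-point algorithm (DCFP) learns these laws to accuracy $\eps$ in Wasserstein-1 distance from $\widetilde O(H^3/\eps^2)$ samples per state, where $H$ is the effective horizon and $\eps<\sqrt H$. Up to logarithmic factors, this is the cost of learning the means alone.

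The distributional Bellman operator is a contraction in every Wasserstein distance $w_p$, and the distances with $p>1$ penalise more heavily the misplacement of a small mass by a large amount. For these distances the sample complexity has remained unknown. The best upper bound we know of is $\widetilde O(H^{2p+1}/\eps^{2p})$ \citep{peng2024}, and the best lower bound is the one inherited from $p=1$.

We prove upper and lower bounds that match up to constants for every finite $p$. For $p=1$, this extends the theorem of \citet{rowland2024} to all non-trivial accuracies, removes its excess logarithmic factor, and reduces the number of categories. For $p>1$, both bounds are new, and the answer is smaller than $H^{2p+1}/\eps^{2p}$. It has a logarithm in the \emph{denominator}, and as $\eps\to0$ the exponent of $H$ becomes $\max(3,2p)$, with a transition at $p=3/2$.

The proof rests on a tension between two phenomena. Sampling error is amplified at states that the chain revisits many times, whereas for $p>1$ the distance $w_p$ is most sensitive to error in the gaps of the return distribution. Section~\ref{sec:gaps} shows that revisits fill gaps.

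\section{Background}

We work with a Markov reward process (MRP) on a finite set $\X$, with discount $\gamma\in(0,1)$ and $H=(1-\gamma)^{-1}$. Each state $x$ has a law for the pair $(R,X')\in[0,1]\times\X$ of reward and next state, and $P$ is the transition matrix. The reward may be random and correlated with $X'$; the main theorem of \citet{rowland2024} concerns the case $R=r(x)$. We write $\PP_x,\E_x$ for the law and expectation of a trajectory $(X_k,R_k)_{k\ge0}$ with $X_0=x$, and $\mathcal F_k=\sigma(X_0,R_0,\dots,R_{k-1},X_k)$. Constants such as $C_p,c_p$ are positive, depend only on their subscript, and may change between lines.

\subsection{Return distributions and the generative model}

The return distribution $\eta^*(x)$ is the law of $\sum_{k\ge0}\gamma^kR_k\in[0,H]$ under $\PP_x$. It satisfies $\eta^*=\mathcal T\eta^*$, where $(\mathcal T\eta)(x)$ is the law of $R+\gamma Y$ when $(R,X')$ is drawn at $x$ and then $Y\sim\eta(X')$. For $p\in[1,\infty)$, let $w_p(\mu,\nu)$ be the infimum of $(\E|Y-Y'|^p)^{1/p}$ over couplings $(Y,Y')$ of $\mu$ and $\nu$, and let $\overline w_p(\eta,\eta')=\max_xw_p(\eta(x),\eta'(x))$.

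A generative model supplies $N$ draws $(R^x_i,X^x_i)_{i=1}^N$ at each state $x$, all independent. The \emph{empirical MRP} uses the uniform law on these draws at each state. Its transition matrix, Bellman operator and return distributions are denoted $\hat P$, $\hat{\mathcal T}$ and $\hat\eta$.

\subsection{Categorical fixed points}

Take $m\ge2$ equally spaced points $0=z_1<\dots<z_m=H$. The categorical projection $\Pi_m\nu$ is the law of a draw from $\nu$ after it is randomly rounded, without bias, to an adjacent grid point. The operator $\Pi_m\mathcal T$ has a unique fixed point $\eta_{\mathrm C}$ \citep{rowland2018}. \emph{Model-based DCFP} \citep{rowland2024} returns the fixed point $\hat\eta_{\mathrm C}$ of $\Pi_m\hat{\mathcal T}$, which it finds by solving a linear system in $|\X|(m-1)$ unknowns.

\section{Wasserstein estimation with a generative model}

Call an estimator $\tilde\eta$ \emph{$(\eps,\delta)$-accurate in $w_p$} if $\overline w_p(\tilde\eta,\eta^*)\le\eps$ with probability at least $1-\delta$. For $\eps\ge H/2$, the point mass at $H/2$ achieves this without data.

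\citet{zhang2023} showed that $\hat\eta$ is $(\eps,\delta)$-accurate with $N=\widetilde O(H^{2p+2}/\eps^{2p})$. For $p=1$, \citet[Theorem~5.1]{rowland2024} showed that DCFP is $(\eps,\delta)$-accurate when
\[
\eps<\sqrt H,\qquad m\ge4H^2/\eps^2+1,\qquad N\ge CH^3\eps^{-2}\log^{4/3}(4|\X|/\delta).
\]
(The condition on $m$ is quoted as stated. Their reduction to Cram\'er distance calls for $m\ge4H^3/\eps^2+1$, which is also the condition in \citealp{kaya2026}.) \citet{peng2024} obtained $\widetilde O(H^{2p+1}/\eps^{2p})$ for general $p$ by temporal-difference learning. This is the rate that the inequality $w_p^p\le H^{p-1}w_1$ yields from the optimal rate for $w_1$.

Three questions remain. Is that reduction to $w_1$ tight? Does the optimal rate hold at all accuracies, with no excess logarithm? And can it be reached on a coarser grid? We begin with the last.

\section{Accuracy of the categorical fixed point}\label{sec:cat}

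Rounding errors made at different time steps have conditional mean zero, so they largely cancel.

\begin{proposition}\label{prop:round}
For every MRP, $m\ge2$ and $p\in[1,\infty)$, we have $\overline w_p(\eta_{\mathrm C},\eta^*)\le\sqrt p\,H^{3/2}/(m-1)$.
\end{proposition}

We apply this to the \emph{empirical} MRP, where it bounds $\overline w_p(\hat\eta_{\mathrm C},\hat\eta)$. The statistical analysis then involves no grid.

\section{Sample complexity analysis}

For $\eps\in(0,H/2]$, and with $s_+=\max(s,0)$, define
\[
\mathcal N_p(\eps)=\Big(\frac H\eps\Big)^{2p}\Big(\frac H{\log(H/\eps)}+H^{(3-2p)_+}\Big).
\]
Our main result is the following pair of theorems.

\begin{theorem}\label{thm:upper}
Let $p\in[1,\infty)$, $\eps\in(0,H/2]$ and $\delta\in(0,1)$. If
\[
m\ge2\sqrt p\,H^{3/2}/\eps+1\qquad\text{and}\qquad N\ge C_p\,\mathcal N_p(\eps)\log(2|\X|/\delta),
\]
then model-based DCFP is $(\eps,\delta)$-accurate in $w_p$ on every MRP.
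\end{theorem}

\begin{theorem}\label{thm:lower}
Let $p\in[1,\infty)$, $\gamma\ge1/2$, $|\X|\ge3$, $\eps\in(0,H/128]$ and $\delta\in(0,1/4]$. If an estimator is $(\eps,\delta)$-accurate in $w_p$ on every MRP on $\X$ with discount $\gamma$ and known deterministic rewards, then
\[
N\ge c_p\,\mathcal N_p(\eps)\log(2|\X|/\delta).
\]
\end{theorem}

Omitting the factor $\log(2|\X|/\delta)$, the minimax sample complexity is therefore as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
$p=1$ & $1<p\le3/2$ & $p\ge3/2$\\
\midrule
$\dfrac{H^3}{\eps^2}$ &
$\quad\dfrac1{\eps^{2p}}\Big(\dfrac{H^{2p+1}}{\log(H/\eps)}+H^3\Big)\quad$ &
$\dfrac1{\eps^{2p}}\Big(\dfrac{H^{2p+1}}{\log(H/\eps)}+H^{2p}\Big)$\\
\bottomrule
\end{tabular}
\end{center}
In particular, the reduction to $w_1$ loses a factor of order $\min\{\log(H/\eps),H^{2p-2},H\}$.

\subsection{Structure of the proof of Theorem~\ref{thm:upper}}

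We state the main steps here and prove them in the appendices. Throughout,
\[
\beta=\sqrt\gamma,\qquad L=\log(14|\X|/\delta),\qquad\alpha=HL/N.
\]

\textbf{Reduction to the empirical MRP.} By Proposition~\ref{prop:round}, it is enough to prove the following.

\begin{theorem}\label{thm:plugin}
Let $p\in[1,\infty)$ and $\alpha\le56^{-8}$. With probability at least $1-\delta$,
\[
\overline w_p(\hat\eta,\eta^*)^p\le C_pH^p\sqrt{\frac LN\Big(\frac H{\log(1/\alpha)}+H^{(3-2p)_+}\Big)}.
\]
\end{theorem}

\textbf{Linearisation.} We use the normalised return $Z=(1-\gamma)\sum_k\gamma^kR_k\in[0,1]$. Let $\mu_x$ and $F(x)$ be its law and CDF under $\PP_x$, and let $\hat F(x)$ be its CDF in the empirical MRP. Define
\[
(B_rf)(t)=f\Big(\frac{t-(1-\gamma)r}\gamma\Big),\qquad(TV)(x)=\E_x[B_RV(X')],\qquad(\hat TV)(x)=\frac1N\sum_{i=1}^NB_{R^x_i}V(X^x_i),
\]
so that $F=TF$ and $\hat F=\hat T\hat F$. The error, the one-step noise and the linearised error are
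\[
\Delta=\hat F-F,\qquad\xi=(\hat T-T)F,\qquad U=\sum_{k\ge0}T^k\xi.
\]
They take values in $\HH=L^2[0,1]$, whose elements we extend by zero to $\R$ and whose norm we write $\|\cdot\|$. We also use the weaker norm given by
\[
\|f\|_*^2=\frac1{2\pi}\int_\R\frac{|\tilde f(\omega)|^2}{1+\omega^2}\dd\omega\le\|f\|^2,\qquad\tilde f(\omega)=\int f(t)e^{-i\omega t}\dd t.
\]

\begin{proposition}\label{prop:lin}
If $\alpha\le1$, then with probability at least $1-6\delta/7$, for all $x\in\X$,
\[
\|\Delta(x)\|\le56\sqrt\alpha,\qquad\|U(x)\|\le4\sqrt\alpha,\qquad\|\Delta(x)-U(x)\|_*\le756\,\alpha.
\]
\end{proposition}

Since $w_1(\hat\eta(x),\eta^*(x))\le H\|\Delta(x)\|$, the first bound settles the case $p=1$.

\textbf{Reduction to gaps.} For $p>1$, we show that only the error in regions of very low probability matters.

\begin{definition}
The \emph{gap radius} of a law $\mu$ at level $\theta>0$ is the $1$-Lipschitz function
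\[
g(t)=\max\{u\in[0,1]:\mu((t-u,t+u))\le\theta\}.
\]
For $p>1$ and $f\in\HH$, we write $\|f\|_g^2=\int_0^1g(t)^{2p-2}f(t)^2\dd t$.
\end{definition}

\begin{lemma}\label{lem:transport}
Let $p>1$, let $\mu,\nu$ be laws on $[0,1]$ with CDFs $F_\mu,F_\nu$, and let $f=F_\nu-F_\mu$. Let $g$ be the gap radius of $\mu$ at level $\theta$, and suppose $\|f\|\le\theta\sqrt h$ for some $h\in(0,1]$. Then for every $f_0\in\HH$,
\[
w_p(\mu,\nu)^p\le C_p\Big(\|f_0\|_g+h^{p-1}(\|f\|+\|f_0\|)+h^{-1}\|f-f_0\|_*\Big).
\]
\end{lemma}

We use this with $f=\Delta(x)$, $f_0=U(x)$ and $\theta=h=\alpha^{1/4}$. By Proposition~\ref{prop:lin}, all terms except $\|U(x)\|_g$ are then of lower order.

\subsection{Recurrence and gaps in the return distribution}\label{sec:gaps}

\begin{definition}
Let $K=(I-\beta P)^{-1}$. The \emph{recurrence} of a state $z$ is $n(z)=K(z,z)\in[1,2H]$.
\end{definition}

The variance contributed by the samples at $z$ is amplified by a factor of at most $n(z)$. On the other hand, each excursion from $z$ back to itself acts on the return as an affine contraction, and $\mu_z$ is stationary for these random maps. If $n(z)$ is large, the maps move points in small steps, which cannot jump across a wide gap. The next result makes this quantitative.

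\begin{proposition}\label{prop:gap}
Let $a,\Lambda>0$, $z\in\X$ and $0<v\le n(z)$. For any measurable $g:[0,1]\to[0,1]$, the set
\[
S=\Big\{t\in[0,1]:\ g(t)\ge8/v,\ \ F(z)(t)\big(1-F(z)(t)\big)>e^\Lambda\mu_z\big((t-g(t),t+g(t))\big)\Big\}
\]
satisfies $\int_Sg^a\le\psi_a(v\Lambda/H)$, where $\psi_a(y)=C_a(1+y)^{-1-\min(a/2,1)}$.
\end{proposition}

Informally, a gap of radius $g$ can be created only at states of recurrence $O(1/g+H/\Lambda)$. These two terms produce the two terms of $\mathcal N_p$.

\begin{proposition}\label{prop:var}
Let $p>1$, $\Lambda>0$ and $x\in\X$, and let $g$ be the gap radius of $\mu_x$ at level $e^{-2\Lambda}$. Then
\[
\E\|U(x)\|_g^2\le\frac{C_p}N\Big(\frac H\Lambda+H^{(3-2p)_+}\Big).
\]
\end{proposition}

As $U(x)$ is a sum of independent terms, Bernstein's inequality now gives Theorem~\ref{thm:plugin}.

Both terms are attained by a single state with a self-loop and absorbing exits. An exit probability of order $\log(H/\eps)/H$ leaves one wide, nearly empty gap. An exit probability of $1/H$ leaves order $H$ empty gaps of normalised width about $1/H$. These instances prove Theorem~\ref{thm:lower}.

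\section{Conclusion}

Model-based DCFP is minimax-optimal up to constants in every Wasserstein distance of finite order. For $p=1$, return distributions cost a constant factor more samples than value functions. For $p>1$ they are strictly harder to learn, by an amount set by the trade-off between recurrence and gaps. We have not optimised the constants or their dependence on $p$. The lower bound concerns the standard design with $N$ samples at each state, and we make no claim about adaptive sampling.

\newpage
\appendix
\section*{\centering APPENDICES}

\begin{itemize}
\item Appendix~\ref{app:related} discusses related work and the origin of the techniques.
\item Appendix~\ref{app:tools} collects notation and basic inequalities.
\item Appendix~\ref{app:round} proves Proposition~\ref{prop:round}.
\item Appendix~\ref{app:gaps} proves Propositions~\ref{prop:gap} and~\ref{prop:var}.
\item Appendix~\ref{app:upper} completes the proof of Theorem~\ref{thm:upper}.
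\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\end{itemize}

\section{Related work}\label{app:related}

\textbf{Sample complexity of distributional RL.} The closest results are those of \citet{zhang2023}, \citet{rowland2024} and \citet{peng2024}, described above. \citet{kaya2026} give Cram\'er and $w_1$ rates for asynchronous categorical TD learning whose leading terms are optimal up to logarithms. \citet{cheng2026} obtain $N^{-1/2}$ rates in $w_p$ for quantile fixed points. They assume positive reward densities and have instance-dependent constants, so their results complement the worst-case rates here.

\textbf{Mean returns.} The total-variance argument is due to \citet{azar2013}. \citet{li2020} reached the full range of accuracies through higher-order expansions. \citet{zurek2026} obtained the sharp logarithmic factor over that range, with a matching lower bound for non-adaptive sampling. Lemmas~\ref{lem:variation} and~\ref{lem:compare} are variants of scalar estimates from this line of work. Removing one state's samples to gain independence is an idea used by \citet{agarwal2020}. Our lower bound uses parallel copies of a self-looping state, as do \citet{azar2013}.

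\textbf{Other techniques.} Lemma~\ref{lem:total} is the unprojected form of the relation between local and global squared-Cram\'er variation in \citet{rowland2024}, whose use of a Hilbert-space Bernstein inequality we also follow. The martingale of conditional CDFs appears in \citet{kaya2026}. The effect of gaps on empirical $w_p$ rates is classical for i.i.d.\ data \citep{bobkov2019}, and \citet{gerstenberg2023} connect return distributions with random affine recursions. A $w_1$ bound of order $H^2/m$ for the categorical fixed point is in \citet{rowland2019}. The rounding coupling in Appendix~\ref{app:round} is also used by \citet{bourigault2026} in a finite-horizon setting. We are not aware of earlier versions of Propositions~\ref{prop:gap} and~\ref{prop:var}.

\section{Additional notation and basic inequalities}\label{app:tools}

The matrix $K$ is non-negative, with row sums $(1-\beta)^{-1}\le2H$. The strong Markov property gives $K(y,z)\le K(z,z)=n(z)$. For $b:\X\to[0,\infty)$, put
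\[
|b|_P=\|Kb\|_\infty,\qquad|b|_{\hat P}=\|(I-\beta\hat P)^{-1}b\|_\infty.
\]
Then $|\one|_P\le2H$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|b|_P^2\le2H\,|b^2|_P.
\end{equation}

The operator $B_r$ maps $\HH$ into itself, with $\|B_rf\|=\beta\|f\|$. Since $|\widetilde{B_rf}(\omega)|=\gamma|\tilde f(\gamma\omega)|$,
\[
\|B_rf\|_*^2=\frac\gamma{2\pi}\int\frac{|\tilde f(\omega)|^2}{1+\omega^2/\gamma^2}\dd\omega\le\gamma\|f\|_*^2.
\]
Let $\HH_*$ be the completion of $\HH$ in $\|\cdot\|_*$, and let $\mathrm{HS}$ be the Hilbert space of Hilbert--Schmidt operators $\HH\to\HH_*$. For an orthonormal basis $(e_j)$ of $\HH$, Parseval's identity gives $\sum_j|\tilde e_j(\omega)|^2=1$. Hence the inclusion $\mathrm{Id}:\HH\to\HH_*$ satisfies
\begin{equation}\label{eq:hs}
\|\mathrm{Id}\|_{\mathrm{HS}}^2=\frac1{2\pi}\int\frac{\mathrm d\omega}{1+\omega^2}=\frac12.
\end{equation}

We call the following separable Hilbert spaces \emph{admissible}: $\HH$, $\HH_*$, $\mathrm{HS}$, the direct sum $\mathrm{HS}^\X$, and $L^2(\Omega;\HH_*)$, where $\Omega$ is the sample space of the data. On each, $B_r$ acts with norm at most $\beta$ (on operators, by composition on the left). So $T$ and $\hat T$ act on maps $V$ from $\X$ to an admissible space. For such a map, and also for $V=F$, define
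\[
\sigma_V(x)=\big(\E_x\|B_RV(X')-(TV)(x)\|^2\big)^{1/2},
\]
using the norm of the space in question (that of $\HH$ when $V=F$).

Let $G_{yz}:\HH\to\HH$ be the $(y,z)$ block of $\sum_kT^k$. Its operator norm is at most $K(y,z)\le2H$. The variables $d^z_i=B_{R^z_i}F(X^z_i)-F(z)$ are independent and centred, with $\|d^z_i\|\le1$, and
\begin{equation}\label{eq:U}
\xi(z)=\frac1N\sum_{i=1}^Nd^z_i,\qquad U(y)=\frac1N\sum_{z\in\X}\sum_{i=1}^NG_{yz}d^z_i.
\end{equation}

We use the Bernstein form of \citet[Theorem~3.4]{pinelis1994}.

\begin{lemma}\label{lem:bern}
Let $(Y_i)$ be finitely many independent centred variables in a separable Hilbert space, with $\|Y_i\|\le M$ and $\sum_i\E\|Y_i\|^2\le s^2$. With probability at least $1-2e^{-L}$, we have $\|\sum_iY_i\|\le s\sqrt{2L}+ML$.
\end{lemma}

In particular, if $V$ takes values in an admissible space and is independent of the samples at $x$, then with probability at least $1-2e^{-L}$,
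\begin{equation}\label{eq:row}
\|((\hat T-T)V)(x)\|\le\sigma_V(x)\sqrt{2L/N}+2\max_y\|V(y)\|\,L/N.
\end{equation}

\begin{lemma}\label{lem:variation}
Suppose $V=f+TV$ in an admissible space, with $\|f(x)\|\le b(x)$ for all $x$. Then
\[
\max_x\|V(x)\|\le|b|_P,\qquad|\sigma_V^2|_P\le2|b|_P^2,\qquad|\sigma_V|_P\le2\sqrt H\,|b|_P.
\]
Likewise, $V=f+\hat TV$ implies $\max_x\|V(x)\|\le|b|_{\hat P}$.
\end{lemma}
\begin{proof}
Let $u(x)=\|V(x)\|$. Then $u\le b+\beta Pu$, so $u\le Kb$. The same argument applies to $\hat T$. Next,
\[
\sigma_V^2\le\gamma Pu^2-\|V-f\|^2\le-(I-\beta P)u^2+2|b|_P\,b.
\]
Applying $K$ gives the second bound, and \eqref{eq:cs} gives the third.
\end{proof}

\begin{lemma}\label{lem:total}
We have $|\sigma_F|_P\le\sqrt H$.
\end{lemma}
\begin{proof}
Let $\Sigma(x)=\int F(x)(1-F(x))\le1/4$. The random CDF $\Psi=B_RF(X')$ has mean $F(x)$, so pointwise $F(x)(1-F(x))=\E[\Psi(1-\Psi)]+\operatorname{Var}\Psi$. Integrating gives $\Sigma=\gamma P\Sigma+\sigma_F^2$. Hence $K\sigma_F^2=\Sigma+\beta(1-\beta)KP\Sigma\le1/2$, and \eqref{eq:cs} applies.
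\end{proof}

\begin{lemma}\label{lem:compare}
Let $b\ge0$ be deterministic and $\alpha\le1$. With probability at least $1-2|\X|e^{-L}$, we have $|b|_{\hat P}\le14|b|_P$.
\end{lemma}
\begin{proof}
By scaling, assume $|b|_P=1$. Then $V=Kb$ takes values in $[0,1]$, and $V=b+\beta PV$. Let $\phi(s)=s-s^2/4$ and $W=\phi(V)$. On $[0,1]$, $\phi$ is concave, with $\phi(0)=0$ and $\phi'\in[1/2,1]$. Put $D=PV^2-(PV)^2$. Then $PW=\phi(PV)-D/4$, and the variance of $W(X')$ at $x$ is at most $D(x)$. By Lemma~\ref{lem:bern} and a union bound, with the stated probability,
\[
\hat PW\le PW+\sqrt{2DL/N}+L/N\le PW+D/4+3L/N=\phi(PV)+3L/N.
\]
Also $\beta\phi(PV)\le\phi(\beta PV)=\phi(V-b)\le W-b/2$. Thus $b\le2(I-\beta\hat P)W+6L/N$. Applying $(I-\beta\hat P)^{-1}$ gives $|b|_{\hat P}\le2+12\alpha$.
\end{proof}

\section{Proof of the result in Section~\ref{sec:cat}}\label{app:round}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
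Let $\iota=H/(m-1)$. Run a trajectory from $x$ for $k$ steps, and draw $Y_k\sim\eta_{\mathrm C}(X_k)$. For $j=k-1,\dots,0$, obtain $Y_j=R_j+\gamma Y_{j+1}+\zeta_j$ by unbiased rounding of $R_j+\gamma Y_{j+1}\in[0,H]$, with fresh randomness. Since $\eta_{\mathrm C}=\Pi_m\mathcal T\eta_{\mathrm C}$, backward induction shows that $Y_j$ has law $\eta_{\mathrm C}(X_j)$ given $\mathcal F_j$. In particular $Y_0\sim\eta_{\mathrm C}(x)$, and
\[
Y_0=\sum_{j<k}\gamma^jR_j+\gamma^kY_k+S,\qquad S=\sum_{j<k}\gamma^j\zeta_j.
\]
Given the trajectory and $Y_{j+1},\dots,Y_k$, the error $\zeta_j$ is centred and lies in an interval of length $\iota$. As $\sum_j\gamma^{2j}\le H$, the Azuma--Hoeffding inequality gives $\PP(|S|>t)\le2\exp(-2t^2/(\iota^2H))$. For $q=\lceil p/2\rceil\le p$, integration yields $\E S^{2q}\le2\,q!\,(\iota^2H/2)^q\le(q\iota^2H)^q$. Coupling $Y_0$ with the return of the same trajectory gives $w_p(\eta_{\mathrm C}(x),\eta^*(x))\le\iota\sqrt{pH}+\gamma^kH$. Let $k\to\infty$.
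\end{proof}

\section{Proofs relating to recurrence and gaps}\label{app:gaps}

Write $A_k=(1-\gamma)\sum_{j<k}\gamma^jR_j$, with $A_\infty=Z$ and $\gamma^\infty=0$.

\subsection{A crossing inequality}

Fix a state $z$, write $\mu=\mu_z$, and let
\[
\lmu_u(t)=\min\big\{\mu((t-u,t]),\ \mu((t,t+u))\big\}.
\]

\begin{lemma}\label{lem:cross}
Let $0<v\le n(z)$, $\lambda\ge1$ and $u\ge8/v$, and put $\kappa=\lambda v/H$.
\begin{enumerate}
\item[(a)] If $e^{-\kappa u}<u$, then $\min\{F(z)(t),1-F(z)(t)\}\le e^{13\lambda}\lmu_u(t)$ for all $t$.
\item[(b)] We have $\lmu_{2u}(t)\le e^{13\lambda}\lmu_u(t)$ for all $t$ outside a set of Lebesgue measure at most $8(u+1/\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A stationary chain.} Under $\PP_z$, let $\tau\in\{1,2,\dots,\infty\}$ be the first return time to $z$. Define $\varphi(y)=A_\tau+\gamma^\tau y$ and $D=1-\gamma^\tau$. Since $A_\tau\in[0,D]$, the map $\varphi$ preserves $[0,1]$ and moves each of its points by at most $D$. Its slope lies in $[0,\gamma]$. By the strong Markov property, $\varphi(Y)\sim\mu$ when $Y\sim\mu$ is independent of $\varphi$, and $n(z)=1/\E[1-\beta^\tau]$. Therefore $\E D\le2\E[1-\beta^\tau]\le2/v$.

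Let $M=\lceil\lambda uv\rceil$. Take independent copies $(\varphi_i,D_i)_{i=1}^M$ and an independent $Y_0\sim\mu$, and set $Y_i=\varphi_i(Y_{i-1})$. Each $Y_i$ has law $\mu$. The affine map $\Phi=\varphi_M\circ\dots\circ\varphi_1$ has non-negative slope at most $\gamma^M\le e^{-\kappa u}$.

Put $\lambda'=M/(uv)\le\lambda+1/8$, and let $\mathcal E$ be the event that $D_i\le u/2$ for all $i$. Markov's inequality gives $\PP(D>u/2)\le4/(uv)\le1/2$, so $\PP(\mathcal E)\ge e^{-8\lambda'}$.

\emph{Crossing an interval requires mass in it.} Let $J$ be $(t-u,t]$ or $(t,t+u)$. Let $\mathcal C_J$ be the event that the closed segment between $Y_0$ and $Y_M$ meets $J$. On $\mathcal E\cap\mathcal C_J$,
\[
\one\{Y_0\in J\}+\one\{Y_M\in J\}+\frac2u\sum_{i=1}^M\one\{Y_{i-1}\in J\}D_i\ge1.
\]
Indeed, if neither endpoint is in $J$, they lie on opposite sides of it. There are then $i<j$ with $Y_i,Y_j$ on opposite sides and all intermediate points in $J$. This passage covers distance at least $u$, and its first step covers at most $u/2$. The remaining steps start in $J$, which proves the inequality. Taking expectations gives $\PP(\mathcal E\cap\mathcal C_J)\le(2+4\lambda')\mu(J)$, and hence
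\begin{equation}\label{eq:cross}
\PP(\mathcal C_J\mid\mathcal E)\le2e^{10\lambda'}\mu(J)\le\tfrac12e^{13\lambda}\mu(J).
\end{equation}
We now bound the left side from below, using the independence of $Y_0$ from $(\Phi,\mathcal E)$.

\emph{Part (a).} Here $\Phi([0,1])$ has length less than $u$. Take $J=(t-u,t]$. If $\Phi(0)>t-u$, then $\mathcal C_J$ occurs whenever $Y_0\le t$. Otherwise $\Phi(1)<t$, and it occurs whenever $Y_0>t$. Now take $J=(t,t+u)$. If $\Phi(1)<t+u$, then $\mathcal C_J$ occurs whenever $Y_0>t$. Otherwise $\Phi(0)>t$, and it occurs whenever $Y_0\le t$. For both intervals, $\PP(\mathcal C_J\mid\mathcal E)\ge\min\{F(z)(t),1-F(z)(t)\}$, and \eqref{eq:cross} applies.

\emph{Part (b).} If $\Phi(t)>t+2u$, then $Y_0\in(t-2u,t]$ forces $Y_M>t$. If $\Phi(t)<t-2u$, then $Y_0\in(t,t+2u)$ forces $Y_M<t$. So for both intervals,
\[
\PP(\mathcal C_J\mid\mathcal E)\ge\lmu_{2u}(t)\,\PP\big(|\Phi(t)-t|>2u\mid\mathcal E\big).
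\]
For every realisation, $\{t:|\Phi(t)-t|\le2u\}$ has length at most $4u/(1-e^{-\kappa u})\le4(u+1/\kappa)$. By Fubini's theorem and Markov's inequality, the last probability is at least $1/2$ outside a set of measure at most $8(u+1/\kappa)$. Now use \eqref{eq:cross}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}

Let $y=v\Lambda/H$. Since $\int_Sg^a\le1$, we may assume that $y$ exceeds any fixed constant depending on $a$. Set
\[
\ell=\lceil(2/a)\log_2y\rceil,\qquad\lambda=\frac\Lambda{13(\ell+1)},\qquad\kappa=\frac{\lambda v}H=\frac y{13(\ell+1)},\qquad u_0=\frac{2\log\kappa}\kappa.
\]
For large $y$ we have $\kappa\ge e$. Then $u_0\in[1/\kappa,1]$, and $\lambda\ge\kappa/2\ge1$ because $v\le2H$.

Every $u\ge u_0$ satisfies $e^{-\kappa u}\le\kappa^{-2}<u$. Lemma~\ref{lem:cross}(a) with $u=g(t)$ therefore shows that $g<u_0$ on $S$. If $u_0\le8/v$, then $S$ is empty.

Otherwise let $u_i=\max(2^{-i}u_0,8/v)$ for $1\le i\le\ell$, so that $u_{i-1}\le2u_i$ and $u_i\le u_0$. Apply Lemma~\ref{lem:cross}(a) at $u_0$ and Lemma~\ref{lem:cross}(b) at $u_1,\dots,u_\ell$. Outside a set $E$ of measure at most $16\ell u_0$,
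\[
F(z)(t)\big(1-F(z)(t)\big)\le e^{13\lambda(\ell+1)}\lmu_{u_\ell}(t)\le e^\Lambda\mu\big((t-u_\ell,t+u_\ell)\big).
\]
Thus $8/v\le g<u_\ell$ on $S\setminus E$, which forces $g<2^{-\ell}$ there. Since $\ell$ and $\log\kappa$ are at most $C_a\log y$,
\[
\int_Sg^a\le16\ell u_0^{1+a}+2^{-a\ell}\le C_ay^{-1-a/2}+y^{-2}.
\]
This is at most $\psi_a(y)$ for a suitable constant.\qed

\subsection{Proof of Proposition~\ref{prop:var}}

Let $a=2p-2$. For a trajectory from $x$, independent of the data, define
\[
t_k=(t-A_k)/\gamma^k,\qquad\Psi_k(t)=F(X_k)(t_k)=\PP_x(Z\le t\mid\mathcal F_k),\qquad Q_k(t)=(\Psi_{k+1}(t)-\Psi_k(t))^2.
\]
For a stopping time $\tau$, let $V_\tau(t)=\Psi_\tau(t)(1-\Psi_\tau(t))$ if $\tau<\infty$, and $V_\tau=0$ otherwise. Since $(\Psi_k(t))_k$ is a martingale in $[0,1]$, orthogonality of increments and a change of variables give, respectively,
\begin{equation}\label{eq:stop}
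\E_x\sum_{k\ge\tau}Q_k(t)\le\E_xV_\tau(t),\qquad\int_0^1V_\tau(t)\dd t\le\gamma^\tau.
\end{equation}

\textbf{Step 1: variance is weighted by recurrence.} For $f\in\HH$ and almost every $t$, we have $(G_{xz}f)(t)=\sum_k\E_x[\one\{X_k=z\}f(t_k)]$. By Cauchy--Schwarz,
\[
(G_{xz}f)(t)^2\le K(x,z)\sum_k\beta^{-k}\,\E_x\big[\one\{X_k=z\}f(t_k)^2\big].
\]
Given $\mathcal F_k$ with $X_k=z$, the increment $\Psi_{k+1}(t)-\Psi_k(t)=(B_{R_k}F(X_{k+1})-F(z))(t_k)$ has the law of $d^z_1(t_k)$. Take $f=d^z_1$, average over it, and use \eqref{eq:U} and $K(x,z)\le n(z)$:
\begin{equation}\label{eq:weighted}
N\,\E\|U(x)\|_g^2=\sum_z\E\|G_{xz}d^z_1\|_g^2\le\int_0^1g(t)^a\,\E_x\sum_k\beta^{-k}n(X_k)Q_k(t)\dd t.
\end{equation}
Since $n(X_k)=\int_0^{2H}\one\{n(X_k)\ge v\}\dd v$,
\begin{equation}\label{eq:split}
n(X_k)\le\min\{2H,8/g(t)\}+\int_0^{2H}\one\{g(t)\ge8/v\}\,\one\{n(X_k)\ge v\}\dd v.
\end{equation}
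We divide time into the blocks $I_j=\{k:2^j\le\beta^{-k}<2^{j+1}\}$, $j\ge0$. On $I_j$ we have $\gamma^k\le4^{-j}$.

\textbf{Step 2: the first term of \eqref{eq:split}.} We have $g^a\min\{2H,8/g\}\le8H^{(1-a)_+}$. For $a\ge1$ this holds because $g\le1$, and for $a<1$ because the minimum is at most $(2H)^{1-a}(8/g)^a$. Applying \eqref{eq:stop} at the start of each non-empty block gives
\[
\int_0^1\E_x\sum_k\beta^{-k}Q_k(t)\dd t\le\sum_{j\ge0}2^{j+1}4^{-j}=4.
\]
So this term contributes at most $32H^{(3-2p)_+}$ to \eqref{eq:weighted}.

\textbf{Step 3: the second term of \eqref{eq:split}.} For given $j$ and $v$, let $\tau$ be the first $k\in I_j$ with $n(X_k)\ge v$, or $\infty$ if there is none. By \eqref{eq:stop}, this term contributes at most
\begin{equation}\label{eq:second}
\sum_{j\ge0}2^{j+1}\int_0^{2H}\Gamma_j(v)\dd v,\qquad\Gamma_j(v)=\E_x\int_0^1g(t)^a\,\one\{g(t)\ge8/v\}\,V_\tau(t)\dd t.
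\end{equation}
On $\{\tau<\infty\}$, let
\[
\pi(t)=\mu_{X_\tau}\big((t_\tau-g(t),t_\tau+g(t))\big)=\PP_x\big(|Z-t|<\gamma^\tau g(t)\mid\mathcal F_\tau\big),
\]
and let $\pi=0$ otherwise. By the definition of $g$, we have $\E_x\pi(t)\le e^{-2\Lambda}$. We split $\Gamma_j(v)$ in two.

The part where $V_\tau(t)\le e^\Lambda\pi(t)$ is at most $e^{-\Lambda}$, and also at most $4^{-j}$ by \eqref{eq:stop}. It is therefore at most $4^{-3j/4}e^{-\Lambda/4}$.

For the part where $V_\tau(t)>e^\Lambda\pi(t)$, fix the trajectory up to time $\tau<\infty$ and substitute $s=t_\tau$. As $V_\tau(t)>0$, we have $s\in[0,1]$. The region of integration becomes the set $S$ of Proposition~\ref{prop:gap}, for the state $X_\tau$ and the function $s\mapsto g(A_\tau+\gamma^\tau s)$. The Jacobian is $\gamma^\tau\le4^{-j}$, so this part is at most $4^{-j}\psi_a(v\Lambda/H)$.

Both bounds are summable against $2^{j+1}$. Hence \eqref{eq:second} is at most
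\[
CHe^{-\Lambda/4}+\frac{4H}\Lambda\int_0^\infty\psi_a(y)\dd y\le C_p\frac H\Lambda.
\]
Together with Step 2, this proves the proposition.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Linearisation: proof of Proposition~\ref{prop:lin}}

We use six events, (E1)--(E6). After a union bound over states, each fails with probability at most $2|\X|e^{-L}=\delta/7$.

\textbf{First-order bounds.} By Lemma~\ref{lem:bern}, for all $x$,
\begin{equation}\tag{E1}
\|\xi(x)\|\le b(x):=\sigma_F(x)\sqrt{2L/N}+L/N.
\end{equation}
Lemma~\ref{lem:total} gives $|b|_P\le\sqrt{2\alpha}+2\alpha\le4\sqrt\alpha$. Let (E2) be the event of Lemma~\ref{lem:compare} for $b$. Since $U=\xi+TU$ and $\Delta=\xi+\hat T\Delta$, Lemma~\ref{lem:variation} gives $\|U(x)\|\le4\sqrt\alpha$ and $\|\Delta(x)\|\le56\sqrt\alpha$.

Subtracting the two equations gives
\begin{equation}\label{eq:rem}
\Delta-U=(\hat T-T)U+\hat T(\Delta-U).
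\end{equation}
To bound $((\hat T-T)U)(x)$, write $U=G_{\cdot x}\xi(x)+U^x$, where $U^x=\sum_{z\ne x}G_{\cdot z}\xi(z)$ is independent of the samples at $x$.

\textbf{The contribution of state $x$.} View $G_{\cdot x}$ as a deterministic map $\X\to\mathrm{HS}$. It satisfies $G_{\cdot x}=\one_x\mathrm{Id}+TG_{\cdot x}$, where $\one_x$ is the indicator of $x$, and $|\one_x|_P=n(x)$. By \eqref{eq:hs} and Lemma~\ref{lem:variation},
\[
\max_y\|G_{yx}\|_{\mathrm{HS}}\le n(x)\le2H,\qquad n(x)\,\sigma_{G_{\cdot x}}(x)^2\le|\sigma_{G_{\cdot x}}^2|_P\le2n(x)^2.
\]
So $\sigma_{G_{\cdot x}}(x)^2\le4H$, and \eqref{eq:row} gives, for all $x$,
\begin{equation}\tag{E3}
\|((\hat T-T)G_{\cdot x})(x)\|_{\mathrm{HS}}\le\sqrt{8\alpha}+4\alpha\le7\sqrt\alpha.
\end{equation}
This also bounds the operator norm, so it applies to the vector $\xi(x)$ even though that vector depends on the same samples. The contribution of $G_{\cdot x}\xi(x)$ is thus at most $7\sqrt\alpha\,b(x)$ in $\|\cdot\|_*$.

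\textbf{The contribution of the other states.} We regard $U$ and $U^x$ as $\HH_*$-valued. Conditioning on the samples away from $x$, \eqref{eq:row} gives, for all $x$,
\begin{equation}\tag{E4}
\|((\hat T-T)U^x)(x)\|_*\le\sigma_{U^x}(x)\sqrt{2L/N}+2\max_y\|U^x(y)\|_*\,L/N.
\end{equation}
On (E1), Lemma~\ref{lem:variation} gives $\max_y\|U^x(y)\|_*\le4\sqrt\alpha$. To control $\sigma_{U^x}(x)$, define the deterministic functions
\[
s_1(x)^2=\E\,\sigma_U(x)^2,\qquad s_2(x)^2=\sum_z\sigma_{G_{\cdot z}}(x)^2.
\]
Apply Lemma~\ref{lem:variation} to $U$ in $L^2(\Omega;\HH_*)$, where $\xi(x)$ has norm at most $\sigma_F(x)/\sqrt N$. Apply it also to $(G_{\cdot z})_z$ in $\mathrm{HS}^\X$, where the inhomogeneous term has norm at most $1$. With Lemma~\ref{lem:total}, this gives
\[
|s_1|_P\le2H/\sqrt N,\qquad|s_2|_P\le4H^{3/2}.
\]
For fixed $x$, $\sigma_V(x)$ is the Hilbert norm of a linear image of $V$, namely $(R,X')\mapsto B_RV(X')-(TV)(x)$. By \eqref{eq:U}, $U^x$ is a sum of independent centred terms $G_{\cdot z}d^z_i/N$. Their images have norm at most $s_2(x)/N$, and their second moments sum to at most $s_1(x)^2$. Lemma~\ref{lem:bern} gives, for all $x$,
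\begin{equation}\tag{E5}
\sigma_{U^x}(x)\le s_1(x)\sqrt{2L}+s_2(x)L/N.
\end{equation}

\textbf{Propagation.} We have shown that $\|((\hat T-T)U)(x)\|_*\le b'(x)$ for the deterministic function
\[
b'=7\sqrt\alpha\,b+\frac{2L}{\sqrt N}s_1+\sqrt2\Big(\frac LN\Big)^{3/2}s_2+8\sqrt\alpha\,\frac LN.
\]
It satisfies $|b'|_P\le28\alpha+4\alpha+(4\sqrt2+16)\alpha^{3/2}\le54\alpha$. Let (E6) be the event of Lemma~\ref{lem:compare} for $b'$. Then \eqref{eq:rem} and Lemma~\ref{lem:variation} give $\|\Delta(x)-U(x)\|_*\le14\cdot54\,\alpha=756\,\alpha$.\qed

\subsection{Reduction to gaps: proof of Lemma~\ref{lem:transport}}

Let $(Y,Y')$ be the quantile coupling of $\mu$ and $\nu$. The identity $s^p=p(p-1)4^{p-1}\int_0^1u^{p-2}(s-4u)_+\dd u$ for $s\in[0,1]$ gives
\begin{equation}\label{eq:layer}
w_p(\mu,\nu)^p\le p(p-1)4^{p-1}\int_0^1u^{p-2}\,\E(|Y-Y'|-4u)_+\dd u.
\end{equation}
For $u\le h$, we bound the expectation by $\E|Y-Y'|=\int|f|\le\|f\|$.

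Let $u>h$. Under the quantile coupling, $\PP(Y\le s,\,Y'>s')=(F_\mu(s)-F_\nu(s'))_+$. Hence $\E(|Y-Y'|-4u)_+=\int_0^1D_u(t)\dd t$, where
\[
D_u(t)=\big(F_\mu(t-2u)-F_\nu(t+2u)\big)_++\big(F_\nu(t-2u)-F_\mu(t+2u)\big)_+.
\]
Suppose $D_u(t)>0$. According to which summand is positive, monotonicity of $F_\nu$ gives, for all $s\in[t-2u,t+2u]$,
\[
-f(s)\ge D_u(t)+F_\mu(s)-F_\mu(t-2u)\qquad\text{or}\qquad f(s)\ge D_u(t)+F_\mu(t+2u)-F_\mu(s).
\]
(The summands cannot both be positive, since they force opposite signs on $f(t)$.) This has two consequences. First, $D_u(t)\le|(\chi*f)(t)|$, where $\chi$ is the uniform density on $[-h,h]$. Second, $|f|\ge\mu((t-u,t+u))$ on $[t+u,t+2u]$ or on $[t-2u,t-u]$. So $\mu((t-u,t+u))\le\|f\|/\sqrt u\le\theta$, which means $u\le g(t)$. Substituting into \eqref{eq:layer},
\[
w_p(\mu,\nu)^p\le p4^{p-1}\Big(h^{p-1}\|f\|+\int_0^1g^{p-1}|\chi*f|\Big).
\]
We split $f=f_0+(f-f_0)$. Since $g$ is $1$-Lipschitz,
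\[
\int_0^1g^{p-1}|\chi*f_0|\le\int_0^1(g+h)^{p-1}|f_0|\le2^{p-1}\big(\|f_0\|_g+h^{p-1}\|f_0\|\big).
\]
Finally, $|\tilde\chi(\omega)|^2\le\min\{1,(h\omega)^{-2}\}\le2h^{-2}/(1+\omega^2)$. By Cauchy--Schwarz and Plancherel's theorem, $\int_0^1|\chi*(f-f_0)|\le\sqrt2\,h^{-1}\|f-f_0\|_*$.\qed

\subsection{Final steps}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
The case $p=1$ follows from Proposition~\ref{prop:lin}, so let $p>1$. Set $\theta=h=\alpha^{1/4}$ and $\Lambda=\frac18\log(1/\alpha)$, so that $\theta=e^{-2\Lambda}$. Let $g_x$ be the gap radius of $\mu_x$ at level $\theta$, which is deterministic. The summands of $U(x)$ in \eqref{eq:U} have $\|\cdot\|_{g_x}$-seminorm at most $2H/N$. By Lemma~\ref{lem:bern} and Proposition~\ref{prop:var}, with probability at least $1-\delta/7$, for all $x$,
\[
\|U(x)\|_{g_x}\le C_p\sqrt{\frac LN\Big(\frac H\Lambda+H^{(3-2p)_+}\Big)}+2\alpha.
\]
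Intersect this event with that of Proposition~\ref{prop:lin}. As $\alpha\le56^{-8}$, we have $\|\Delta(x)\|\le56\sqrt\alpha\le\alpha^{3/8}=\theta\sqrt h$. Lemma~\ref{lem:transport} then gives
\[
H^{-p}w_p(\hat\eta(x),\eta^*(x))^p\le C_p\big(\|U(x)\|_{g_x}+\alpha^{1/2+(p-1)/4}+\alpha^{3/4}\big).
\]
Each of $\alpha$, $\alpha^{1/2+(p-1)/4}$ and $\alpha^{3/4}$ is at most $C_p\sqrt{\alpha/\log(1/\alpha)}$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bar\eps=\eps/H\le1/2$. Since $L\le4\log(2|\X|/\delta)$, we may assume $N\ge AL\,\mathcal N_p(\eps)$ for a constant $A\ge56^8$ depending only on $p$. Then
\[
\alpha\le\bar\eps^{2p}\log(1/\bar\eps)/A\le\bar\eps/A,\qquad H^{(3-2p)_+}L/N\le\bar\eps^{2p}/A.
\]
In particular $\log(1/\alpha)\ge\log(1/\bar\eps)$, so $\alpha/\log(1/\alpha)\le\bar\eps^{2p}/A$. By Theorem~\ref{thm:plugin}, with probability at least $1-\delta$, $\overline w_p(\hat\eta,\eta^*)^p\le C_p\sqrt{2/A}\,\eps^p$. This is at most $(\eps/2)^p$ for large $A$. Proposition~\ref{prop:round}, applied to the empirical MRP, gives $\overline w_p(\hat\eta_{\mathrm C},\hat\eta)\le\eps/2$. The triangle inequality completes the proof.
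\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use normalised returns, with $\bar\eps=\eps/H\le1/128$ and $L_0=\log(2|\X|/\delta)$. Since $H\ge2$, we have $\gamma^k\ge1/4$ for $k\le H$.

\subsection{Reduction to testing}

Take absorbing states $\oplus$ and $\ominus$, with rewards $1$ and $0$. The other $S=|\X|-2$ states have a common reward, and each moves to (itself, $\oplus$, $\ominus$) with probability vector $\rho_0$ or $\rho_1$. Let $\nu_0,\nu_1$ be the corresponding laws of $Z$, and suppose $w_p(\nu_0,\nu_1)>2\bar\eps$.

In model $0$, all $S$ states use $\rho_0$. In model $j\in\{1,\dots,S\}$, only state $j$ uses $\rho_1$. Let $\mathbb Q_j$ be the law of the data and the estimator's randomness in model $j$. Let $E_j$ be the event that the output is within $\eps$ of the return distributions of model $j$. These events are disjoint, and $\mathbb Q_j(E_j)\ge1-\delta$. So some $j\ge1$ has $\mathbb Q_0(E_j)\le\delta/S$. By the data-processing inequality and $S/\delta\ge4$,
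\[
N\,\mathrm{KL}(\rho_1\|\rho_0)=\mathrm{KL}(\mathbb Q_j\|\mathbb Q_0)\ge(1-\delta)\log(S/\delta)-\log2\ge\tfrac14\log(S/\delta)\ge L_0/12.
\]
Since $\mathrm{KL}\le\chi^2$,
\begin{equation}\label{eq:test}
N\ge\frac{L_0}{12\,\chi^2(\rho_1\|\rho_0)}.
\end{equation}
Below, $\tau\ge1$ is the geometrically distributed absorption time.

\subsection{One wide gap}

Take common reward $1/2$, and set
\[
d=(64\bar\eps)^p\le\tfrac12,\qquad q=\min\{1,\,2\log(2/d)/H\},
\]
\[
\rho_0=\big(1-q,\ q/2,\ q/2\big),\qquad\rho_1=\big(1-q,\ q(\tfrac12+d),\ q(\tfrac12-d)\big).
\]
Then $\chi^2(\rho_1\|\rho_0)=4qd^2$, and $Z=(1\pm\gamma^\tau)/2$ with the sign independent of $\tau$. As $\lfloor H\rfloor\ge H/2$, we have $\PP(\tau>H)=(1-q)^{\lfloor H\rfloor}\le d/2$. Hence
\[
\nu_0([0,\tfrac12])=\tfrac12,\qquad\nu_1([\tfrac58,1])\ge(\tfrac12+d)(1-\tfrac d2)\ge\tfrac12+\tfrac d2.
\]
Every coupling therefore moves mass at least $d/2$ by at least $1/8$, and $w_p(\nu_0,\nu_1)^p\ge8^{-p}d/2>(2\bar\eps)^p$. Since $\log(2/d)\le p\log(1/\bar\eps)$, \eqref{eq:test} gives
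\begin{equation}\label{eq:lb1}
N\ge c_pL_0\,\bar\eps^{-2p}\max\Big\{1,\frac H{\log(1/\bar\eps)}\Big\}.
\end{equation}

\subsection{Many narrow gaps}

It remains to prove
\begin{equation}\label{eq:lb2}
N\ge c_pL_0\,\bar\eps^{-2p}H^{3-2p}.
\end{equation}
Now let $d=128(8\bar\eps)^pH^{p-1}$. If $d>1$, then $\bar\eps^{-2p}H^{3-2p}\le C_pH\le C_p\bar\eps^{-2p}H/\log(1/\bar\eps)$, so \eqref{eq:lb2} follows from \eqref{eq:lb1}.

If $d\le1$, take common reward $0$ and
\[
\rho_0=\big(\gamma,\ 1/H,\ 0\big),\qquad\rho_1=\big(\gamma-d/H,\ (1+d)/H,\ 0\big).
\]
Then $\chi^2(\rho_1\|\rho_0)=d^2/(\gamma H)\le2d^2/H$ and $Z=\gamma^\tau$. For any coupling $(\tau_0,\tau_1)$ of the two absorption times,
\[
|\gamma^{\tau_0}-\gamma^{\tau_1}|=\sum_{k\ge1}\frac{\gamma^k}H\,\big|\one\{\tau_0>k\}-\one\{\tau_1>k\}\big|.
\]
Since $s\mapsto s^p$ is superadditive on $[0,\infty)$,
\[
w_p(\nu_0,\nu_1)^p\ge\sum_{k\ge1}\Big(\frac{\gamma^k}H\Big)^p\big(\gamma^k-(\gamma-d/H)^k\big).
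\]
There are at least $H/4$ integers $k\in[H/2,H]$. For each, $\gamma^k\ge1/4$ and $\gamma^k-(\gamma-d/H)^k\ge\frac14(1-e^{-d/2})\ge d/16$. Thus
\[
w_p(\nu_0,\nu_1)^p\ge4^{-p}H^{1-p}d/64=2(2\bar\eps)^p.
\]
Now \eqref{eq:test} gives $N\ge L_0H/(24d^2)$, which is \eqref{eq:lb2}. Together, \eqref{eq:lb1} and \eqref{eq:lb2} prove Theorem~\ref{thm:lower}.\qed

\end{document}
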